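# Angle Coherence in Lossless Power Networks under Line Contingencies: The Worst-Case Error of Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linearized swing dynamics, the angle coherence measure after a Dirac-δ fault on a line between two machines is proportional to a resistance distance. We determine how far this law extends to the nonlinear, lossless swing equations when all angle differences across lines stay below $\Delta\le\pi/3$. The error is governed by one number $\mathcal R$. For identical machines with damping $d$, line load $P$ and clearing time $\tau$, it is $\mathcal R=(|P|\tau/d)\tan\Delta$. On every network, with arbitrary inertias, dampings and passive nodes, the ratio of the true to the linearized measure lies between $(1+\mathcal R/2)^{-2}$ and $e^{8\mathcal R}$. The exponential cannot be removed. For every $\Delta$ and $\mathcal R$, we construct a network of identical machines and passive nodes where the ratio is at least $e^{c\mathcal R}$, with an absolute constant $c>0$. Small angle differences alone therefore do not make the law accurate within any constant factor.

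## I. Introduction

A power grid that loses a line for a few AC cycles usually stays synchronous, but its machines swing against one another before they settle. Quadratic performance measures summarize such transients. For linearized dynamics, they can often be calculated in closed form [1], [2].

Coletta and Jacquod [3] carried out this calculation for line faults in networks with passive nodes. When the faulted line joins two machines and all machines are identical, they found that the integrated squared angle deviation is $P^2\tau^2\Omega/2d$. Here $\Omega$ is the resistance distance between the ends of the line. The linearization behind this formula is motivated, as is customary, by the smallness of angle differences. Later analytical results on heterogeneous machines [4], finite-duration perturbations [5] and the rate of change of frequency after a line loss [6] also use linearized flows.

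For nonlinear flows, there are transient stability certificates [7], bounds on the departure from a coherent frequency response [8], and error bounds for static linear power flows [9]. Performance measures of nonlinear consensus networks have been expanded in Koopman eigenfunctions [10]. It has also long been recognized that power system modes can exchange energy through nonlinear resonances [11]. We know of no network-independent bound on the relative error of the formula of [3] in the nonlinear model. Nor do we know of an example where that error is unbounded at small angles.

We supply both. The worst-case ratio of the true to the linearized measure lies between $e^{c\mathcal R}$ and $e^{8\mathcal R}$, for all $\mathcal R>0$ and $0<\Delta\le\pi/3$. The examples behind the lower bound pass the energy of the fault to slower and slower modes. They are large and finely tuned, and they mark the limit of any general theorem without describing a typical grid.

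The construction borrows several ideas. Its chain of resonant triads is that of Fibonacci turbulence [12]. Moving energy one scale at a time through a designed interaction follows the strategy of [13], [14]. Converting a traveling pulse in a nonlinear medium of suitable length comes from optics [15], and obtaining signed couplings by doubling a graph comes from [16]. The work here is to obtain almost lossless conversion, in a bounded time per scale, from a time-independent sine-coupled network excited by one line fault.

Section II fixes notation and Section III introduces the model. Section IV proves the bounds valid on all networks. Section V constructs the extremal networks, and Section VI concludes.

## II. Mathematical notation

We write $|x|$ and $\|x\|_1$ for the Euclidean and $\ell^1$ norms, and $\|x\|_B^2=x^\top Bx$. The coordinate vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $L^\dagger$ is the pseudoinverse of $L$. For a function $\psi$ on nodes and an oriented line $e=(i,j)$, we set $\nabla_e\psi=\psi_i-\psi_j$.

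For a Laplacian $L$, the resistance distance is $\Omega_{ij}=\|e_i-e_j\|_{L^\dagger}^2$. Kron reduction preserves it between the retained nodes [17]. Fourier transforms are $\hat f(\omega)=\int f(x)e^{-\mathrm i\omega x}dx$.

## III. Nonlinear network model and performance measures

We consider a connected lossless network with constant voltage magnitudes,
$$m_i\ddot\theta_i+d_i\dot\theta_i=P_i-\sum_j b_{ij}\sin(\theta_i-\theta_j).\tag{1}$$
Machines have $m_i,d_i>0$ and passive nodes have $m_i=d_i=0$. The diagonal matrices $M$ and $D$ collect the machine parameters. We set $\gamma=\min d_i/m_i$ and $m_{\min}=\min m_i$, with minima taken over machines.

Let $\theta^\star$ be an equilibrium, with $\delta_e=\nabla_e\theta^\star$ and weights $w_e=b_e\cos\delta_e$. Let $L$ be the Kron reduction, onto the machines, of the Laplacian with these weights. The vector of machine angle deviations is $\varphi$.

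A Dirac-δ fault sets the initial condition
$$\theta(0)=\theta^\star,\qquad M\dot\varphi(0)=p\ne0,\qquad \mathbf 1^\top p=0.\tag{2}$$
If the faulted line joins machines $\alpha,\beta$ and carries the power $P$, then $p=P\tau(e_\alpha-e_\beta)$. A fault on a line touching a passive node also gives an impulse of zero sum, since there are no losses. Sections III and IV apply to every $p$ in (2).

**Assumption 1.** The solution of (1), (2) exists and is continuously differentiable for all $t\ge0$. It satisfies $|\nabla_e\theta(t)|\le\Delta$ on every line, where $0<\Delta\le\pi/3$.

The angle coherence measure and the primary control effort are
$$\mathcal P_\varphi=\int_0^\infty\|\varphi\|_D^2\,dt,\qquad \mathcal P_\omega=\int_0^\infty\|\dot\varphi\|_D^2\,dt .$$
For identical machines, $\mathcal P_\varphi$ is $d$ times the measure of [3]. We denote by $\varphi^{\rm lin}$ the solution of $M\ddot\varphi+D\dot\varphi+L\varphi=0$ with the same initial condition, and by $\mathcal P^{\rm lin}_\varphi$ its angle coherence measure. Finally, we define
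$$E_0=\tfrac12\|p\|^2_{M^{-1}},\qquad \kappa=\frac{\tan\Delta}{\sqrt{2m_{\min}}},\qquad \mathcal R=\frac{\kappa\sqrt{2E_0}}{\gamma}.\tag{3}$$
For identical machines and a fault between two of them, $\mathcal R=(|P|\tau/d)\tan\Delta$.

Our first tool is the energy of the time-integrated equation, a device familiar from damped wave equations [18].

**Proposition 1.** *Let $M\ddot\chi+D\dot\chi+L\chi=-r(t)$ with $\mathbf 1^\top r=0$. Set $y=M\dot\chi+D\chi$ and suppose that $\mathbf 1^\top y(0)=0$. Then $W=\frac12\|y\|_{L^\dagger}^2+\frac12\|\chi\|_M^2$ satisfies*
$$\dot W+\|\chi\|_D^2=-y^\top L^\dagger r\le\sqrt{2W}\,\|r\|_{L^\dagger}.\tag{4}$$
*In particular, $\mathcal P_\varphi^{\rm lin}=\frac12\|p\|_{L^\dagger}^2$.*

*Proof.* Since $\dot y=-L\chi-r$, the vector $y$ stays orthogonal to $\mathbf 1$. Hence $\dot W=-y^\top\chi-y^\top L^\dagger r+\chi^\top M\dot\chi$, which gives (4). For $r=0$, the damped linear system converges to a rest state proportional to $\mathbf 1$. That state is zero because $\mathbf 1^\top y=0$. Integrating (4) proves the last claim. ∎

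**Remark 1.** For a line between machines, this gives $\mathcal P_\varphi^{\rm lin}=P^2\tau^2\Omega_{\alpha\beta}/2$, the law of [3]. There, $\Omega_{\alpha\beta}$ is computed with $b_e$ in place of $w_e$, which changes it only by a factor between $\cos\Delta$ and $1$.

## IV. Bounds valid on every network

Assumption 1 holds throughout this section. Let $x_e=\nabla_e(\theta-\theta^\star)$. The flow on line $e$ deviates from its nominal value by $\tilde w_ex_e$, where $\tilde w_e$ is the mean of $b_e\cos(\cdot)$ between $\delta_e$ and $\delta_e+x_e$.

Write the machine equations as $M\ddot\varphi+D\dot\varphi+F=0$. Flow deviations balance at passive nodes, so
$$\psi^\top F=\sum_e\tilde w_ex_e\nabla_e\psi\tag{5}$$
for every function $\psi$ on the machines, however it is extended to the passive nodes. Define
$$l^2=\varphi^\top F=\sum_e\tilde w_ex_e^2,\qquad U=\sum_eb_e\int_0^{x_e}[\sin(\delta_e+x)-\sin\delta_e]\,dx .$$
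Monotonicity of the sine on $[-\Delta,\Delta]$ gives $0\le U\le l^2$, and (5) gives $\dot U=\dot\varphi^\top F$.

**Proposition 2.** *The nonlinear remainder $r=F-L\varphi$ has zero sum and satisfies*
$$\|r\|_{L^\dagger}\le l\,\min\{1,\kappa\|\varphi\|_M\}.\tag{6}$$

*Proof.* Extend $\psi$ harmonically to the passive nodes for the weights $w_e$. Then $\psi^\top L\varphi=\sum_ew_ex_e\nabla_e\psi$ and $\|\psi\|_L^2=\sum_ew_e(\nabla_e\psi)^2$. By (5) and Cauchy–Schwarz,
$$|\psi^\top r|\le l\,\|\psi\|_L\max_e\frac{|\tilde w_e-w_e|}{\sqrt{\tilde w_ew_e}} .$$
Both weights lie in $[b_e\cos\Delta,b_e]$, and they differ by at most $\frac12b_e|x_e|\sin\Delta$. Each quotient is therefore at most $\min\{1,\frac12|x_e|\tan\Delta\}$.

The angle deviation at a passive node is the $\tilde w$-weighted average of those of its neighbors. The maximum principle gives
$$|x_e|\le\max_i\varphi_i-\min_i\varphi_i\le\sqrt{2/m_{\min}}\,\|\varphi\|_M .$$
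Taking $\psi=\mathbf 1$ and then $\psi=L^\dagger r$ completes the proof. ∎

Next, set $\mu=\|\dot\varphi\|_M$ and $\sigma=\sqrt\gamma\,\|\varphi\|_D$, so that $\sigma\ge\gamma\|\varphi\|_M$.

**Proposition 3.** *One has $\mathcal P_\omega=E_0$ and, with the convention $0/0=0$,*
$$\int_0^\infty l^2\,dt\le\frac{E_0}\gamma,\qquad\int_0^\infty\frac{l^2\,dt}{\sqrt{l^2+\sigma^2}}\le\frac{4\sqrt{E_0}}\gamma .\tag{7}$$

*Proof.* Let $E=\frac12\mu^2+U$ and $V=\varphi^\top M\dot\varphi+\frac12\|\varphi\|_D^2$. Then
$$\dot E=-\|\dot\varphi\|_D^2\le-\gamma\mu^2,\qquad \dot V=\mu^2-l^2,\qquad |\gamma V-\tfrac12\sigma^2|\le\sigma\mu .$$
The function $E+\gamma V$ starts at $E_0$, is at least $\frac12(\mu-\sigma)^2$, and has derivative at most $-\gamma l^2$. This proves the first bound.

The function $Y=E+\gamma V/2$ also starts at $E_0$, and it satisfies
$$U\le Y\le\mu^2+l^2+\sigma^2,\qquad\dot Y\le-\tfrac\gamma2(\mu^2+l^2).\tag{8}$$
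As long as $Y>0$,
$$-\frac{d}{dt}\sqrt Y\ge\frac\gamma4\,\frac{\mu^2+l^2}{\sqrt{\mu^2+l^2+\sigma^2}}\ge\frac\gamma4\,\frac{l^2}{\sqrt{l^2+\sigma^2}} .$$
If $Y$ reaches zero, $l$ vanishes from then on. Integration proves the second bound.

Finally, $E\le\mu^2+l^2$ is integrable by (8), and it is nonincreasing. Thus $E\to0$ and $\mathcal P_\omega=E_0$. ∎

For a given impulse, the primary control effort is thus unaffected by the nonlinearity. Through (3), it also controls the error in the angle coherence measure.

**Proposition 4 (Angle coherence on arbitrary networks).** *Under Assumption 1,*
$$\frac1{(1+\mathcal R/2)^2}\le\frac{\mathcal P_\varphi}{\mathcal P_\varphi^{\rm lin}}\le e^{8\mathcal R}.\tag{9}$$
*If $\mathcal R<2$, the ratio is also at most $(1-\mathcal R/2)^{-2}$.*

*Proof.* Apply Proposition 1 to $\chi=\varphi$. Then $W(0)=\mathcal P_\varphi^{\rm lin}$ and
$$\dot W\le-\sigma^2/\gamma+\sqrt{2W}\,\|r\|_{L^\dagger}.$$
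We estimate the right side in two ways. First, (6) and $\|\varphi\|_M\le\sqrt{2W}$ give $\dot W\le2\kappa lW$. Second, multiplying the two bounds in (6) gives $\|r\|_{L^\dagger}^2\le\kappa\sigma l^2/\gamma$. For $\sigma>0$, completing the square then yields
$$\dot W\le\frac{\gamma W\|r\|^2_{L^\dagger}}{2\sigma^2}\le\frac{\kappa l^2W}{2\sigma}.$$
Together, the two estimates give
$$\dot W\le\frac{2\kappa l^2W}{\max\{l,4\sigma\}}\le\frac{\sqrt{17}}2\,\frac{\kappa l^2W}{\sqrt{l^2+\sigma^2}} .$$
By (7) and Gronwall's inequality, $W(t)\le e^{\sqrt{34}\,\mathcal R}W(0)\le e^{6\mathcal R}W(0)$.

Let $\mathcal P(T)=\int_0^T\|\varphi\|_D^2dt$. From (6), (7) and Cauchy–Schwarz,
$$\int_0^T\|r\|_{L^\dagger}dt\le\frac\kappa\gamma\sqrt{\mathcal P(T)E_0}=\mathcal R\sqrt{\mathcal P(T)/2}.\tag{10}$$
Integrating (4), we find that $X=\sqrt{\mathcal P(T)/W(0)}$ obeys $X^2\le1+\mathcal Re^{3\mathcal R}X$. Hence $X\le1+\mathcal Re^{3\mathcal R}\le e^{4\mathcal R}$. This proves the upper bound in (9).

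Now apply Proposition 1 to $\chi=\varphi-\varphi^{\rm lin}$. The function $Z=W+\int_0^t\|\chi\|_D^2$ starts at zero and satisfies $\dot Z\le\sqrt{2Z}\|r\|_{L^\dagger}$. With (10), this gives
$$\Big(\int_0^\infty\|\varphi-\varphi^{\rm lin}\|_D^2\,dt\Big)^{1/2}\le\frac{\mathcal R}2\sqrt{\mathcal P_\varphi}.$$
The two remaining claims follow from the triangle inequality. ∎

**Remark 2.** The machine data used in [3] give $d\approx0.032$. Take a load of one per unit, $\tau=20$ ms and $\Delta=10^\circ$. Then $\mathcal R\approx0.11$, and the ratio lies between $0.89$ and $1.13$ whatever the size and topology of the network.

## V. Networks with exponentially large error

At fixed energy, the squared amplitude of a mode is inversely proportional to its squared frequency. We will lower the frequency carrying the energy by a constant factor, a number of times proportional to $\mathcal R$, before damping removes that energy.

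### A. Realizing a cubic potential

It suffices to specify the weights $w_e$ and the angles $\theta^\star$. The susceptances are then $b_e=w_e/\cos\delta_e$, and the injections are chosen to make $\theta^\star$ an equilibrium. Parallel lines are merged.

Call a network *mirrored* if its machines come in pairs $i^\pm$, exchanged by an involution of the weighted graph that reverses the sign of $\theta^\star$. Since the sine is odd, the subspace $\varphi_{i^\pm}=\pm q_i$ is then invariant near equilibrium for identical machines. For $m=d=1$, its dynamics is
$$\ddot q+\dot q+\tfrac12\operatorname{grad}_qU=0,$$
where passive angles are eliminated through their power balance.

**Proposition 5.** *Let $K$ be a real symmetric matrix, $C(q)=\sum c_{ijk}q_iq_jq_k$ a real cubic form, and $0<\vartheta<\pi/2$. Set $\Sigma_i=\sum_{j,k}(|c_{ijk}|+|c_{jik}|+|c_{jki}|)$ and suppose that*
$$K_{ii}>\sum_{j\ne i}|K_{ij}|+3\Sigma_i\cot\vartheta\qquad\text{for all }i.\tag{11}$$
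*Then there is a mirrored network, possibly disconnected, such that*
$$\tfrac12U=\tfrac12q^\top Kq+C(q)+O(|q|^4).$$
*Its equilibrium angles are $0$ at machines and $\pm\vartheta$ at passive nodes. It contains each line $i^+i^-$, with weight equal to half the difference between the two sides of (11).*

*Proof.* A line contributes $\frac12w_ex_e^2-\frac16w_e\tan\delta_e\,x_e^3+O(x_e^4)$ to $U$.

For each nonzero coefficient $c=c_{ijk}$, introduce eight passive nodes indexed by $\varepsilon\in\{\pm\}^3$. Give node $\varepsilon$ the angle $\delta=\operatorname{sgn}(c)\,\varepsilon_1\varepsilon_2\varepsilon_3\vartheta$. Join it to $i^{\varepsilon_1},j^{\varepsilon_2},k^{\varepsilon_3}$ with weight $w=\frac98|c|\cot\vartheta$.

Its neighbors have deviations $(y_1,y_2,y_3)=(\varepsilon_1q_i,\varepsilon_2q_j,\varepsilon_3q_k)$, with mean $\bar y$. By the implicit function theorem, its own deviation is a smooth function $\bar y+O(|y|^2)$. Since $\bar y$ minimizes the quadratic energy, the correction enters $U$ only at fourth order. Up to that order, the node contributes
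$$\frac w2\sum_a(\bar y-y_a)^2-\frac w6\tan\delta\sum_a(\bar y-y_a)^3 .$$
The coefficient of $y_1y_2y_3$ in the last sum is $-4/3$. Summing over $\varepsilon$ cancels all other cubic monomials in $y$ and all mixed quadratic ones. The eight nodes therefore add
$$\tfrac32|c|\cot\vartheta\,(q_i^2+q_j^2+q_k^2)+c\,q_iq_jq_k$$
to $U/2$. This also holds when indices coincide.

For $i<j$, use weight $|K_{ij}|$ to join $i^\pm$ to $j^\pm$ if $K_{ij}<0$, and to $j^\mp$ if $K_{ij}>0$. This adds $\frac12|K_{ij}|(q_i^2+q_j^2)+K_{ij}q_iq_j$ to $U/2$. Finally, a line $i^+i^-$ of weight $w$ adds $wq_i^2$, which supplies the remaining diagonal term. ∎

### B. A cascade through resonant triads

Let $\rho=(\sqrt5-1)/2$, so that $\rho^k=\rho^{k+1}+\rho^{k+2}$. We define a continuous curve $a(s)=(a_j(s))_{j\in\mathbb Z}$. For $k\le s\le k+1$, put $\phi=\frac\pi2(s-k)$ and
$$a_k=\cos\phi,\qquad a_{k+1}=\sqrt{\rho^2+\rho\sin^2\phi},\qquad a_{k+2}=\rho\sin\phi,$$
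with all other entries zero. Each step takes $(1,\rho,0)$ to $(0,1,\rho)$, and $|a|^2=1+\rho^2$ throughout. Differentiation gives
$$(a_k,a_{k+1},a_{k+2})'=\beta(s)\,(-a_{k+1}a_{k+2},\ \rho\,a_ka_{k+2},\ \rho^2a_ka_{k+1}),\tag{12}$$
where $\beta=\pi/(2\rho a_{k+1})\le\pi/(2\rho^2)$.

We fix a starting point $s_0\in(0,1)$ and an orthogonal $3\times3$ matrix $O$ with two properties:

- $O$ maps $(a_0,a_1,a_2)(s_0)$ to a positive multiple of $(1,0,0)$.
- $O\operatorname{diag}(1,\rho^2,\rho^4)O^\top$ is strictly diagonally dominant.

At $s_0=0$, a rotation of the first two coordinates has both properties. Indeed, the resulting $2\times2$ block has diagonal entries at least $\rho^2$ and off-diagonal modulus at most $(1-\rho^2)/2<\rho^2$. By continuity, a small positive $s_0$ works too.

**Proposition 6.** *Let $G(s)=\sum_j\rho^{-2j}a_j(s)^2$. For real $n>0$, let*
$$H_\pm(n)=\int_0^\infty e^{-t}\,\frac{G(s_0\pm n\min\{t,1\})}{G(s_0)}\,dt .$$
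*There is an absolute $c_0>0$ such that $H_+(n)\ge e^{c_0n/2}$ and $H_-(n)\le(1+c_0n/2)^{-1}$.*

*Proof.* On $[k,k+1]$ one has $G=2\rho^{-2k}(1+\rho^{-1}\sin^2\phi)$. Thus $\log G$ is strictly increasing, has positive derivative at $s_0$, and differs from $2s\log(1/\rho)$ by a bounded function. Its difference quotients based at $s_0$ are therefore at least some $c_0>0$.

Jensen's inequality gives $H_+\ge\exp[c_0n(1-1/e)]$. With $z=c_0n$,
$$H_-\le\int_0^\infty e^{-t-z\min\{t,1\}}dt=\frac{1+ze^{-1-z}}{1+z}\le\frac1{1+z/2}.\qquad∎$$

### C. Switching the triads autonomously

Equation (12) needs one triad to be active at a time, whereas the network is time-independent. We therefore replace each mode by a band of modes supporting fast wave packets. Position along the band then serves as a clock.

For integers $|k|\le n+3$, let $\zeta_k$ be a complex vector indexed by sites $x\in\{-J,\dots,J\}$. Let $\Gamma$ multiply band $k$ by $\rho^k$. Given real symmetric matrices $A_k$ and real trilinear forms $T_k$, consider
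$$\begin{aligned}\dot\zeta_k={}&(\mathrm iA_k-\tfrac12)\zeta_k-T_k(\cdot,\zeta_{k+1},\zeta_{k+2})\\&+\rho\,T_{k-1}(\zeta_{k-1},\cdot,\bar\zeta_{k+1})+\rho^2T_{k-2}(\zeta_{k-2},\bar\zeta_{k-1},\cdot).\end{aligned}\tag{13}$$
A dot in an argument marks the free index, and forms involving a missing band are zero. Since $\rho+\rho^2=1$, every solution obeys $|\zeta(t)|^2=e^{-t}|\zeta(0)|^2$.

**Proposition 7.** *There is an absolute constant $C_1$ with the following property. Given $n,u>0$, a sign and a tolerance, one can choose $J$, $A_k$, $T_k$ and real unit vectors $\psi_k$ such that:*

1. *With any one index fixed, the absolute values of the coefficients of $T_k$ sum to at most $C_1n/u$.*
2. *Each $\psi_k$ is positive at site $0$ and satisfies $\|\psi_k\|_1\le C_1$.*
3. *For the solution of (13) with $\zeta_k(0)=u\,a_k(s_0)\psi_k/\sqrt{1+\rho^2}$, the ratio*
$$|\Gamma^{-1}\zeta(0)|^{-2}\int_0^\infty|\Gamma^{-1}\zeta|^2dt\tag{14}$$
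*is within the tolerance of $H_\pm(n)$.*

*Proof.* We first work on all sites $x\in\mathbb Z$, with a large speed $v$.

*A self-reproducing profile.* Choose a smooth even function $B$, positive on $(-\frac13,\frac13)$ and zero elsewhere. Define $h$ by $\hat h=B^2$. Then $\widehat{h^2}=\hat h*\hat h/2\pi$ is positive on $(-\frac23,\frac23)$. The formulas
$$\hat\xi=B\big/\sqrt{\widehat{h^2}},\qquad\hat f=B\sqrt{\widehat{h^2}},$$
extended by zero, define real even Schwartz functions with $f(0)>0$ and
$$\xi*f=h,\qquad\xi*h^2=f.\tag{15}$$
Scale $B$ so that $2\int f^2=1/(1+\rho^2)$.

*Wave packets.* Let $\nu_k=\frac{2\pi}5(2^k\bmod5)$, a sequence of period four defined for all $k\in\mathbb Z$. Modulo $2\pi$, we have $\nu_k=\nu_{k+1}+\nu_{k+2}$, and $\nu_k$ is at distance at least $2\pi/5>1$ from $-\nu_k$. Set
$$\Psi_k[\Phi](x)=e^{\mathrm i\nu_kx}\Phi(x-vt)+e^{-\mathrm i\nu_kx}\Phi(x+vt).$$
Parseval's identity gives $|\Psi_k[f]|^2=1/(1+\rho^2)$ at all times.

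Let $S_k$ be convolution on $\mathbb Z$ with $2\xi(x)\cos\nu_kx$. By Poisson summation, its symbol at $\pm\nu_k+\omega$ is $\hat\xi(\omega)$ for $|\omega|\le\frac23$. Let $A_k$ have a real, even, continuous periodic symbol, equal to $\mp v\omega$ at $\pm\nu_k+\omega$ for $|\omega|\le\frac13$. Both operators are bounded, real and symmetric. With (15), we obtain
$$S_k\Psi_k[f]=\Psi_k[h],\quad S_k\Psi_k[h^2]=\Psi_k[f],\quad\mathrm iA_k\Psi_k[f]=\partial_t\Psi_k[f].\tag{16}$$

*Couplings.* Let $s(t)=s_0\pm n\min\{t,1\}$. Define
$$\eta_k(t)=u^{-1}e^{t/2}\,\dot s(t)\,\beta(s(t))$$
when $0\le t<1$ and $k<s(t)<k+1$, and $\eta_k(t)=0$ otherwise. These functions are piecewise continuous and bounded by $7n/u$. Put
$$T_k(g_0,g_1,g_2)=\sum_{x\in\mathbb Z}\eta_k(|x|/v)\prod_{j=0}^2(S_{k+j}g_j)(x).$$
The sums in item 1, and the norm of $T_k$ on $\ell^2$, are at most $(7n/u)(2\sum_x|\xi(x)|)^3$. This bound does not depend on $v$.

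*An approximate solution.* Consider
$$\tilde\zeta_k(t)=u\,e^{-t/2}a_k(s(t))\Psi_k[f].$$
By the relation among the $\nu_k$, the products
$$\Psi_{k+1}[h]\Psi_{k+2}[h],\qquad\Psi_k[h]\overline{\Psi_{k+2}[h]},\qquad\Psi_k[h]\overline{\Psi_{k+1}[h]}$$
equal $\Psi_k[h^2]$, $\Psi_{k+1}[h^2]$ and $\Psi_{k+2}[h^2]$ respectively, up to errors bounded by $2|h(x-vt)h(x+vt)|$.

Fix $t>0$ at which all $\eta_k$ are continuous. Since $h$ decays rapidly, these errors tend to zero in $\ell^2$ as $v\to\infty$. So do the sequences
$$[\eta_k(|x|/v)-\eta_k(t)]\,h^2(x\mp vt).$$
If we drop both kinds of terms, (12) and (16) show that $\tilde\zeta$ solves (13) exactly. Its residual in (13) therefore tends to zero for almost every $t$. The residual is also bounded independently of $v$, so its norm tends to zero in $L^1(0,T)$ for every $T$.

*Truncation.* Let $\Pi$ project onto $|x|\le J$. Replace $A_k$ by $\Pi A_k\Pi$ and restrict $T_k$ to the range of $\Pi$, which preserves item 1. Let $\psi_k$ be the normalization of $\Pi[f(x)\cos\nu_kx]$. Then $\|\psi_k\|_1\le\sum_x|f(x)|/f(0)$, which gives item 2.

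For fixed $v$, we have $\Pi\tilde\zeta\to\tilde\zeta$ uniformly on $[0,T]$ as $J\to\infty$. The additional residual due to truncation thus tends to zero, as does $\zeta(0)-\Pi\tilde\zeta(0)$. The operators $\mathrm iA_k$ are skew-adjoint. The quadratic terms of (13) are Lipschitz on $|\zeta|\le u$, uniformly in $v$ and $J$. By Gronwall's inequality, taking first $v$ and then $J$ large makes $\sup_{[0,T]}|\zeta-\tilde\zeta|$ arbitrarily small.

For $\tilde\zeta$, the ratio (14) equals $H_\pm(n)$. Times beyond $T$ contribute at most $\|\Gamma^{-1}\|^2u^2e^{-T}$ to either integral. Choosing $T$ large at the outset proves item 3. ∎

### D. Angle coherence of the resulting networks

**Proposition 8 (Exponential failure of the resistance distance law).** *There is an absolute $c>0$ with the following property. Let $m,d,I>0$ and $0<\Delta\le\pi/3$, and set $\mathcal R=(I/d)\tan\Delta$. There is a connected network of passive nodes and identical machines, of inertia $m$ and damping $d$, together with an operating point and a fault on a line between two machines, such that $P\tau=I$, Assumption 1 holds, and*
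$$\mathcal P_\varphi\ge e^{c\mathcal R}\,\mathcal P_\varphi^{\rm lin}.$$
*There is another such network with $\mathcal P_\varphi\le(1+c\mathcal R)^{-1}\mathcal P_\varphi^{\rm lin}$.*

*Proof.* Measure time in units of $m/d$ and power in units of $d^2/m$. Then $m=d=1$ and the impulse is $u=I/d$. Apply Proposition 7 with $n=c_1\mathcal R$, where the absolute constant $c_1$ is chosen below. Let $A=\bigoplus_kA_k$. For large $\Lambda$, set
$$\Gamma_\Lambda=\Gamma+A/\Lambda,\qquad C(q)=-4\sum_k\rho^{2k+3}\,T_k(q_k,q_{k+1},q_{k+2}).$$
Limits below are taken as $\Lambda\to\infty$ with all other parameters fixed.

*Concentrating the impulse.* For $k=0,1,2$, the orthogonal matrix
$$2\frac{(\psi_k+e_0)(\psi_k+e_0)^\top}{|\psi_k+e_0|^2}-\mathbb I$$
maps $\psi_k$ to $e_0$. Let $Q$ apply these three matrices within their bands, and then apply $O$ to the three sites $x=0$. On all other bands, $Q$ is the identity. Then $Q\zeta(0)=ue_\alpha$ for a single index $\alpha$. By item 2 of Proposition 7, the absolute row and column sums of $Q$ are bounded by an absolute constant.

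*Building the network.* We apply Proposition 5 with $\vartheta=\Delta/2$ to $K=Q\Gamma_\Lambda^2Q^\top$ and the cubic form $C(Q^\top\,\cdot\,)$.

The matrix $Q\Gamma^2Q^\top$ differs from $\Gamma^2$ only in the $3\times3$ block fixed in Section V-B. It is therefore diagonally dominant, with margin at least $c_2\rho^{2k}$ in band $k$. Item 1 of Proposition 7 and the bounds on $Q$ give $\Sigma_i\le C_2\rho^{2k}n/u$ in that band. Both $c_2$ and $C_2$ are absolute. Since $\cot(\Delta/2)\le3\cot\Delta$ and $\mathcal R=u\tan\Delta$,
$$3\Sigma_i\cot\vartheta\le9C_2c_1\rho^{2k}.$$
With $c_1=c_2/(18C_2)$, condition (11) holds for large $\Lambda$, with a margin bounded away from zero.

Multiply all weights of the resulting network by $\Lambda^2$. To load the line $\alpha^+\alpha^-$, move the equilibrium angles of its ends to $\pm\Lambda^{-1/2}$, keeping all weights $w_e$ fixed. The network stays mirrored. The quadratic part of $U/\Lambda^2$ is unchanged, and its cubic part changes by $O(\Lambda^{-1/2})$.

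The line now carries a power $P$ of order $\Lambda^{3/2}$, and we fault it with $\tau=u/P$. Components not containing this line remain at rest and are discarded.

*Small angles and decay.* Write the machine deviations as $\pm Qq$, so that $q(0)=0$ and $\dot q(0)=\zeta(0)$. On a fixed neighborhood of zero, $U\ge c'\Lambda^2|q|^2$, where $c'>0$ does not depend on $\Lambda$. The energy starts at $u^2$ and decreases. The solution is therefore global, with $q=O(1/\Lambda)$ and $\dot q=O(1)$. All angle differences are at most $\Delta/2+o(1)$, so Assumption 1 holds.

For large $\Lambda$ we also have $\sigma^2=2|q|^2\le U\le l^2$. Then (8) gives $\dot Y\le-Y/4$, and hence
$$\Lambda^2|q(t)|^2\le(u^2/c')\,e^{-t/4}.\tag{17}$$

*Averaging.* The bounded variable $z=\dot q+\mathrm i\Lambda\Gamma_\Lambda q$ obeys
$$\dot z=\mathrm i(\Lambda\Gamma+A)z-\operatorname{Re}z-(\operatorname{grad}C)(\Gamma^{-1}\operatorname{Im}z)+o(1),$$
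uniformly in time. With $y=\operatorname{Im}z$, the gradient term, including its sign, has band-$k$ component
$$4T_k(\cdot,y_{k+1},y_{k+2})+4\rho\,T_{k-1}(y_{k-1},\cdot,y_{k+1})+4\rho^2T_{k-2}(y_{k-2},y_{k-1},\cdot).$$
Put $z=e^{\mathrm i\Lambda\Gamma t}\zeta^\Lambda$ and use that $A$ commutes with $\Gamma$. Up to $o(1)$, the derivative $\dot\zeta^\Lambda$ is a finite sum of terms $e^{\mathrm i\Lambda\omega t}$ times a polynomial in $\zeta^\Lambda$ and its conjugate. Expanding $y=(z-\bar z)/2\mathrm i$ and using $\rho^k=\rho^{k+1}+\rho^{k+2}$ shows that the terms with $\omega=0$ are exactly those of (13).

Both $\zeta^\Lambda$ and its derivative are bounded. After an integration by parts, each term with $\omega\ne0$ contributes $O(1/\Lambda)$ on bounded time intervals. Gronwall's inequality then gives $\zeta^\Lambda\to\zeta$ uniformly on such intervals.

*The two measures.* We have $\|\varphi\|_D^2=2|q|^2$ and $\Lambda q=\Gamma_\Lambda^{-1}\operatorname{Im}z$. The Riemann–Lebesgue lemma and the tail bound (17) yield
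$$\Lambda^2\mathcal P_\varphi\to\int_0^\infty|\Gamma^{-1}\zeta|^2dt .$$
On the mirror-odd subspace, $L$ acts as $\Lambda^2K$. Proposition 1 therefore gives
$$\Lambda^2\mathcal P_\varphi^{\rm lin}=|\Gamma_\Lambda^{-1}\zeta(0)|^2\to|\Gamma^{-1}\zeta(0)|^2 .$$
The ratio of the two measures converges to (14), which is as close to $H_\pm(c_1\mathcal R)$ as we wish. Proposition 6 proves both claims with $c=c_0c_1/4$. ∎

**Remark 3.** The effect does not come from the Dirac-δ idealization. Suppose the line is actually open for the time $\tau=O(\Lambda^{-3/2})$. During the outage, the forces other than the lost flow are $O(\Lambda^2|q|)$. Hence $q(\tau)=O(\tau)$ and $\dot q(\tau)=\zeta(0)+O(\Lambda^2\tau^2)$. It follows that $z(\tau)=\zeta(0)+o(1)$, and the limits above are unchanged.

## VI. Conclusion

For lossless networks under Dirac-δ faults, with angle differences at most $\Delta\le\pi/3$, the largest factor by which linearization can underestimate the angle coherence measure is $e^{\Theta(\mathcal R)}$. The resistance distance law is thus asymptotically exact, uniformly over networks, precisely when $\mathcal R\to0$. It holds uniformly within a constant factor precisely when $\mathcal R$ stays bounded. An angle limit, however strict, gives neither guarantee unless the impulse of the fault is also compared with the damping.

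Three questions remain open. We have not found the best constant in the exponent. For overestimation, we have only shown that the worst factor grows at least linearly and at most quadratically in $\mathcal R$. Finally, our examples use passive nodes, and we give no bound on their size, so smaller errors may hold for restricted classes of grids.
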